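\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\imspe}{\mathrm{IMSPE}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{Optimality of equidistant designs characterizes Ornstein--Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary processes are usually observed at equally spaced times, and for several models of Ornstein--Uhlenbeck (OU) type this is known to be exactly optimal. We determine how far such results can extend. Among real, complex or vector-valued stationary Gaussian processes satisfying a mild short-memory condition, equidistant designs maximize the entropy for all sample sizes and intervals if and only if the process is an OU process. The same processes are the only ones for which all equidistant designs are critical points of the integrated mean square prediction error (IMSPE), with known or unknown mean. For every other process there is an open set of spacings at which moving one point gives an improvement that stays bounded away from zero as the sample grows. We also bound the possible improvement. For Mat\'ern processes of half-integer smoothness $\nu$, the entropy is strictly concave in the gaps, and equal spacing loses at most $2(\nu-1/2)^2$ nats, whatever the sample size, interval and correlation range.
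\end{abstract}

\section{Introduction}

Geophysical records, environmental measurements and the outputs of computer experiments are often modelled by stationary random processes, and whoever collects such data has to choose the observation times. A classical instance is the motion of the Earth's pole. Arat\'o, Kolmogorov and Sinai (1962) described it as an annual harmonic plus a complex Ornstein--Uhlenbeck (OU) process, the latter representing the Chandler wobble. With this model in mind, Sikolya and Baran (2018) computed the integrated mean square prediction error (IMSPE) of a design for a shifted complex OU process, and found that equal spacing maximizes the entropy criterion of Shewry and Wynn (1987).

Their theorem is one of a series. Exact optimality of equal spacing is known for the real OU process (Baldi Antognini and Zagoraiou, 2010), for OU sheets on grids (Baran et al., 2015), for some bivariate exponential models (Dasgupta et al., 2022), for the temporal part of some separable space-time models (Dette and Solinus, 2026) and for first-order autoregressions (Fampa and Lee, 2026). These results rest on a Markov structure, which makes the inverse covariance matrix explicit. Much less is known without it. Bos and Maier (2002) studied the limiting distribution of determinant-maximizing points, and Karvonen et al.\ (2021) replaced the determinant for the Gaussian kernel by a tractable approximation. It is therefore natural to ask whether the Markov property is only a convenience in the proofs, or the reason why the results hold.

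We prove that it is the reason. In a wide class of short-memory processes with values in $\mathbb C^q$, the OU processes are the only ones for which equidistant designs always satisfy even the first-order condition for optimality. This holds for the entropy and for the IMSPE. We know of no earlier converse of this kind. For half-integer Mat\'ern processes we also show that the entropy-optimal design is unique, and that its advantage over equal spacing is bounded by a constant depending only on the smoothness.

The proof of the converse uses the cost of cutting a long equidistant design in two. For the entropy, this cost is the information between past and future given the present, a quantity familiar from the strong Szeg\H o theorem (Ibragimov and Rozanov, 1978). We show that the first-order conditions make the limiting cost independent of the spacing. It vanishes for infinitely wide spacing, so it vanishes always. There is an analogy with boundary layers in atomic chains whose interactions reach beyond nearest neighbours (Braides and Cicalese, 2007).

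Section \ref{sec:model} describes the processes considered. Sections \ref{sec:imspe} and \ref{sec:ent} treat the IMSPE and the entropy, Section \ref{sec:ex} gives explicit examples, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Stationary processes with a constant trend}
\label{sec:model}

Let $Z(t)=\mu+X(t)$, $t\in\mathbb R$, where $\mu\in\mathbb C^q$ and $X$ is a centred stationary Gaussian process, either real or circularly symmetric complex, with covariance function
\[
R(t):=\mathsf E\,X(s+t)X(s)^*,\qquad R(-t)=R(t)^*.
\]
A \emph{design} $T$ consists of points $t_0<t_1<\dots<t_n$, with gaps $d_i:=t_i-t_{i-1}$. As in Sikolya and Baran (2018), a design on $[0,L]$ has $t_0=0$ and $t_n=L$. We write
\[
C:=\big[R(t_i-t_k)\big]_{i,k=0}^n,\qquad P:=C^{-1},\qquad E_n(d):=\{0,d,\dots,nd\}.
\]
Subscripts of such matrices refer to $q\times q$ blocks. Our standing assumption is the following.

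\medskip\noindent
\textbf{Condition (C).} The function $R$ is continuous on $\mathbb R$ and continuously differentiable away from $0$, its derivative is integrable, and
\[
\|R(t)\|+\|R'(t)\|=O(|t|^{-p})\quad\text{as }|t|\to\infty,\qquad\text{for some }p>3/2.
\]
The matrix $C$ is nonsingular for every design.
\medskip

For $q=1$ and $R(0)>0$ the last requirement is automatic, since the spectral density is positive on some interval. No degree of smoothness is prescribed at the origin. Condition (C) covers Mat\'ern covariances of every smoothness, powered exponential, Gaussian and spherical covariances, $(1+t^2)^{-\beta}$ with $\beta>3/4$, and all scalar rational spectral densities. It is preserved by sums and by multiplication by $\e^{i\omega t}$.

We call $X$ an \emph{OU process} if
\begin{equation}\label{ou}
R(t)=\e^{At}R(0),\qquad t\ge0,
\end{equation}
for a matrix $A$ whose eigenvalues have negative real parts. Under (C), these are exactly the Markov processes (Doob, 1944). For $q=1$ we obtain the complex OU process, $R(t)=R(0)\e^{-\lambda|t|+i\omega t}$.

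A design is \emph{critical} for a criterion if the partial derivatives in $t_1,\dots,t_{n-1}$ vanish. Under (C) all our criteria are continuously differentiable, so optimal designs are critical.

We say that a criterion has a \emph{boundary defect at spacing $d$} if there are $j\ge1$, $u\in(-d,d)$, $\kappa>0$ and a choice of $t_j$ or $t_{n-j}$ with the following property. For all sufficiently large $n$, the derivative of the criterion at $E_n(d)$ in the chosen point is nonzero, and moving that point by $u$ improves the criterion by at least $\kappa$.

\section{Equidistant designs and the IMSPE criterion}
\label{sec:imspe}

Let $r(x)$ be the block column with entries $R(t_i-x)$, and let $H$ be the block column of $n+1$ identity matrices. If $\mu$ is known, the best linear predictor has integrated error
\begin{equation}\label{sk}
\imspe_0(T):=\int_{t_0}^{t_n}\tr\big(R(0)-r(x)^*Pr(x)\big)\dd x.
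\end{equation}
If $\mu$ is unknown, the best linear unbiased predictor has integrated error
\begin{equation}\label{ok}
\imspe(T):=\imspe_0(T)+\tr(G^{-1}Q),
\end{equation}
where
\[
G:=H^*PH,\qquad Q:=\int_{t_0}^{t_n}b(x)^*b(x)\dd x,\qquad b(x):=I-r(x)^*PH.
\]
Up to normalization, \eqref{ok} is the criterion of Sikolya and Baran (2018).

\begin{thm}\label{thm:imspe}
Assume (C).
\begin{itemize}
\item[(a)] If $X$ is an OU process, then $\imspe_0$ and $\imspe$ are symmetric functions of the gaps, and every equidistant design is critical for both. If also $q=1$, the equidistant design is the unique minimizer of $\imspe_0$ for all $n$ and $L$.
\item[(b)] If $X$ is not an OU process, then both criteria have a boundary defect at every spacing in a nonempty open set.
\end{itemize}
\end{thm}

Thus, for $q=1$, equal spacing always minimizes $\imspe_0$ if and only if $X$ is a complex OU process. For real scalar processes the same equivalence holds for $\imspe$, the direct implication being due to Baldi Antognini and Zagoraiou (2010).

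\begin{ex}
For the shifted complex OU process, part (a) shows that $\{0,1/3,2/3,1\}$ is critical for all $\lambda$ and $\omega$. This corrects the statement about partial derivatives in Example 3.3 of Sikolya and Baran (2018). It does not rule out better designs, since a critical point need not be a minimum.
\end{ex}

\section{Equidistant designs and information gain}
\label{sec:ent}

Up to a constant depending on $n$ and $q$, the entropy of the observations is
\[
\Phi(T):=\log\det C
\]
in the complex case, and $\Phi(T)/2$ in the real case.

\begin{thm}\label{thm:ent}
Assume (C).
\begin{itemize}
\item[(a)] If $X$ is an OU process, the equidistant design is the unique maximizer of the entropy for all $n$ and $L$.
\item[(b)] If $X$ is not an OU process, the entropy has a boundary defect at every spacing in a nonempty open set.
\end{itemize}
\end{thm}

Most covariance functions in use are analytic away from the origin. For these, optimality fails on almost every interval, however densely it is sampled.

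\begin{cor}\label{cor}
Assume (C), let $R$ be real-analytic on $(0,\infty)$, and suppose that $X$ is not an OU process. Then there are $n_0$ and a countable set $\mathcal L$ such that, for $n\ge n_0$ and $L\notin\mathcal L$, the design $E_n(L/n)$ is critical for none of $\Phi$, $\imspe_0$ and $\imspe$.
\end{cor}

We next ask how much can be lost. Let $q=1$ and let the spectral density be proportional to
\begin{equation}\label{car}
f(\xi)=\prod_{k=1}^m\frac1{\lambda_k^2+(\xi-\omega)^2},\qquad \lambda_k>0,\ \omega\in\mathbb R.
\end{equation}
The case $m=1$ is the complex OU process. Equal $\lambda_k$ give the Mat\'ern covariance of smoothness $\nu=m-1/2$, multiplied by $\e^{i\omega t}$.

\begin{thm}\label{thm:mat}
For the model \eqref{car} the following hold for all $n$ and $L$.
\begin{itemize}
\item[(a)] $\Phi$ is strictly concave in the gaps. Hence there is exactly one critical design $T^*$ on $[0,L]$. It is optimal and symmetric about $L/2$.
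\item[(b)] $0\le\Phi(T^*)-\Phi\big(E_n(L/n)\big)\le2(m-1)^2$.
\item[(c)] Let $m\ge2$. Then $T^*$ is not equidistant if $n\ge3$, and the entropy has a boundary defect at every spacing.
\end{itemize}
\end{thm}

For $m\ge2$ and fixed spacing, the loss is therefore bounded away from both zero and infinity as $n\to\infty$.

\section{Explicit examples}
\label{sec:ex}

\begin{ex}[Mat\'ern $3/2$]
Take $m=2$, $\omega=0$ and four points with gaps $Lx_1,Lx_2,Lx_3$, and let $L\to0$. Replace the observations by the first value, the first difference quotient, and the two differences of consecutive quotients. The last two variables have covariance matrix asymptotically proportional to
\[
\frac L6\begin{bmatrix}2(x_1+x_2)&x_2\\x_2&2(x_2+x_3)\end{bmatrix},
\]
and are asymptotically uncorrelated with the first two. Hence
\[
\det C\sim cL^8(x_1x_2x_3)^2\big(4(x_1+x_2)(x_2+x_3)-x_2^2\big).
\]
The limiting optimal proportions are $x_1=x_3=(7-\sqrt7)/14\approx0.311$ and $x_2=1/\sqrt7\approx0.378$. The gain in $\Phi$ is about $0.026$.
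\end{ex}

\begin{ex}[One coordinate of the Chandler wobble]
The real part of a complex OU process with $\omega>0$ has correlation function $\e^{-\lambda|t|}\cos\omega t$, which is not of the form \eqref{ou}. For $d=\pi/\omega$ we have $\Phi(E_n(d))=n\log(1-\e^{-2\lambda d})$. Let $n$ be even and move every odd-numbered point by $d/2$. The odd and even observations become independent, and $\Phi=(n-1)\log(1-\e^{-4\lambda d})$. The gain exceeds $n\log(1+\e^{-2\lambda d})$. So equal spacing is optimal when both coordinates are recorded, but can lose an amount proportional to $n$ when only one is.
\end{ex}

\begin{ex}[Some decay is necessary]
Give the annual term in the model of polar motion a Gaussian amplitude, so that $R(t)=\e^{-\lambda|t|+i\omega t}+a\e^{2\pi it}$ with $a>0$. This process is not Markov. The formula for a rank-one update gives
\[
\det C=\prod_{k=1}^n\big(1-\e^{-2\lambda d_k}\big)\cdot
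\bigg(1+a+a\sum_{k=1}^n\frac{|\e^{2\pi id_k}-\e^{(-\lambda+i\omega)d_k}|^2}{1-\e^{-2\lambda d_k}}\bigg).
\]
By symmetry every equidistant design is critical. For $\omega=2\pi$ the summands are the concave functions $\tanh(\lambda d_k/2)$, and every equidistant design is optimal. Thus the decay requirement in (C) cannot simply be dropped.
\end{ex}

\section{Conclusions}
\label{sec:con}

Under Condition (C), the entropy optimality of equal spacing extends to all multivariate OU processes and to no other process. The first-order condition for the IMSPE singles out the same class. For half-integer Mat\'ern processes, the entropy-optimal design is the solution of a concave maximization problem, and equal spacing loses a bounded amount. We have not treated covariances that decay more slowly than (C) allows, and we do not claim that the constant $2(m-1)^2$ is sharp.

\appendix
\section{Appendix}

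Throughout, $F:=\imspe_0$, the letter $\Lambda$ stands for either $\Phi$ or $F$, and $\partial_j:=\partial/\partial t_j$. Constants $c$ may change from line to line. Spans and projections of random vectors are taken componentwise.

\subsection{Derivatives near the ends of a long design}

Define block matrices $D,N,M$ by $D_{ii}:=0$, $D_{ik}:=R'(t_i-t_k)$ for $i\ne k$, and
\[
N_{ik}:=\int_{t_0}^{t_n}R(t_i-x)R(x-t_k)\dd x,\qquad
M_{ik}:=\int_{t_0}^{t_n}R'(t_i-x)R(x-t_k)\dd x.
\]
Since $R$ is bounded and absolutely continuous with $R'\in L^1$, the matrix $N$ is continuously differentiable in $T$. We have $F=(t_n-t_0)\tr R(0)-\tr(PN)$. For $0\le j\le n$, differentiation gives
\begin{equation}\label{force}
\partial_j\Phi=2\re\tr(DP)_{jj},\qquad
\partial_jF=2\re\tr(DPNP-MP)_{jj}.
\end{equation}
The limits of integration contribute nothing for $j=0,n$, because the integrand in \eqref{sk} vanishes at design points.

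The symbol
\[
a_d(\theta):=\sum_{k\in\mathbb Z}R(kd)\e^{-ik\theta}
\]
is jointly continuous in $d>0$ and $\theta$, and tends to $R(0)$ uniformly as $d\to\infty$. Hence
\[
d_0:=\inf\{\delta>0:\ a_d(\theta)\text{ is positive definite for all }\theta\text{ and all }d>\delta\}
\]
is finite. The eigenvalues of the matrix $C$ of $E_n(d)$ lie between the extreme eigenvalues of the symbol. They are therefore bounded away from $0$ and $\infty$, uniformly in $n$ and in $d\ge d_1$, for any $d_1>d_0$. In particular, for $d>d_0$ the components of $X(kd)$, $k\in\mathbb Z$, form a Riesz basis of their closed span.

\begin{lem}\label{lem:loc}
Let $d$ range over a compact subset of $(d_0,\infty)$. Let $J\subsetneq J'$ be finite intervals of integers, let $j\in J$, and let $h$ be the distance from $j$ to $J'\setminus J$. Then
\[
|\partial_j\Lambda(dJ)-\partial_j\Lambda(dJ')|\le c\,h^{1-2p},
\]
with $c$ independent of $d,J,J'$ and $j$.
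\end{lem}

\begin{proof}
Put $w(k):=(1+|k|)^{-p}$, so that
\begin{equation}\label{conv}
\sum_l w(i-l)w(l-k)\le c\,w(i-k).
\end{equation}
We first show that each $Y\in\{C,D,N,M,P\}$ satisfies
\begin{equation}\label{decay}
\|Y_{ik}\|\le c\,w(i-k)
\end{equation}
uniformly in $d$ and in the interval of indices. For $C$ and $D$ this follows from (C). For $N$ and $M$, the part of the integral over $|x-ld|\le d$ has norm at most $c\,w(i-l)w(l-k)$, and \eqref{conv} applies.

For $P$ we use the theorem of Jaffard (1990): if a boundedly invertible matrix on $\ell^2(\mathbb Z)$ has entries $O(w(i-k))$ with $p>1$, then so does its inverse. Suppose that no uniform constant worked along some sequence of matrices $C$. Place these matrices along the diagonal of one infinite matrix, completed by the identity. It is boundedly invertible by the eigenvalue bounds above, and it contradicts Jaffard's theorem.

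Now extend the matrices belonging to $J$ by zero to $J'\times J'$, and put
\[
O:=J'\setminus J,\qquad \varepsilon(i,k):=\sum_{l\in O}w(i-l)w(l-k).
\]
We claim that $\|Y^J_{ik}-Y^{J'}_{ik}\|\le c\,\varepsilon(i,k)$ for each of the five matrices. If $i$ or $k$ lies in $O$, this follows from \eqref{decay}. Let $i,k\in J$. The entries of $C$ and $D$ do not change. For $N$ and $M$, the additional range of integration is covered by the sets $|x-ld|\le d$ with $l\in O$. For $P$, use
\[
P^J-(P^{J'})_{JJ}=P^J\,(C^{J'})_{JO}\,(P^{J'})_{OJ}.
\]
This proves the claim.

By \eqref{conv}, a bound $c\,\varepsilon(i,k)$ survives multiplication on either side by a matrix satisfying \eqref{decay}. Replacing the factors in \eqref{force} one at a time, we find that the two derivatives differ by at most $c\,\varepsilon(j,j)\le c\,h^{1-2p}$.
\end{proof}

By the lemma and stationarity, the limits
\[
s_j^+(d):=\lim_{n\to\infty}\partial_j\Lambda(E_n(d)),\qquad
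s_j^-(d):=\lim_{n\to\infty}\partial_{n-j}\Lambda(E_n(d)),\qquad j\ge0,
\]
exist and are continuous on $(d_0,\infty)$. Locally uniformly in $d$, and for $0\le j\le n$,
\begin{equation}\label{rate}
|\partial_j\Lambda(E_n(d))-s_j^+(d)|+|\partial_{n-j}\Lambda(E_n(d))-s_j^-(d)|\le c\,(n-j+1)^{1-2p}.
\end{equation}

\begin{lem}\label{lem:defect}
Let $d>d_0$ and $j\ge1$. If $s_j^+(d)\ne0$ or $s_j^-(d)\ne0$, then $\Lambda$ has a boundary defect at $d$. If $\Lambda=F$, so does $\imspe$.
\end{lem}

\begin{proof}
The two cases are alike, so let $s:=s_j^+(d)\ne0$. Move the point $t_j$ of $E_n(d)$ by $u$. We measure block matrices by the largest row or column sum of the norms of their blocks. This norm is submultiplicative, and at $u=0$ the five matrices in \eqref{decay} are bounded in it uniformly in $n$.

The changes in $C$, in $N$, and in the $j$th block rows of $D$ and $M$ tend to zero as $u\to0$, uniformly in $n$. For $C$ and $D$ this follows by dominated convergence. For $N$ and $M$ it follows from the continuity of translation in $L^1$, the uniform continuity of $R$, and the bound $\sup_x\sum_k\|R(x-kd)\|<\infty$. A Neumann series gives the same conclusion for $P$. By \eqref{force}, there is $u_0\in(0,d)$ such that
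\[
|\partial_j\Lambda-s|\le|s|/4\qquad\text{for }|u|\le u_0\text{ and all large }n.
\]
Integrating in $u$ in the favourable direction proves the first assertion.

For the second, it suffices to show that $\partial_j\tr(G^{-1}Q)=O(1/n)$ uniformly for $|u|\le u_0$. The blocks of $y:=PH$ are uniformly bounded, and so is $b(x)$. The norms of all the blocks of $\partial_jC$ have a bounded sum. Therefore $\partial_jG=-y^*(\partial_jC)y$ is bounded, and
\[
\partial_jb(x)=-R'(t_j-x)^*y_j+r(x)^*P(\partial_jC)y
\]
is bounded in $L^1(\mathrm dx)$. Thus $\partial_jQ=O(1)$ and $Q=O(n)$. Finally $G^{-1}=O(1/n)$, since $C$ is bounded. The product rule gives the required estimate.
\end{proof}

\subsection{The cost of cutting a design}

Write $\Lambda_n(d):=\Lambda(E_n(d))$. The value $\Lambda_0$ is $\log\det R(0)$ or $0$, and does not depend on $d$. Define
\[
\Delta_n(d):=2\Lambda_n(d)-\Lambda_{2n}(d)-\Lambda_0.
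\]
Let $U$ be the column of $X(-nd),\dots,X(0)$, let $V$ be the column of $X(d),\dots,X(nd)$, and put $\Sigma:=\cov(V\mid U)$. For $\Lambda=\Phi$,
\begin{equation}\label{cutent}
\Delta_n=\log\det\cov(V\mid X(0))-\log\det\Sigma.
\end{equation}
For $\Lambda=F$ we have $\Delta_n=\Delta_n^-+\Delta_n^+$, where
\begin{equation}\label{cutF}
\Delta_n^-:=\int_{-nd}^0\tr\big(g(x)\Sigma^{-1}g(x)^*\big)\dd x,\qquad g(x):=\cov(X(x),V\mid U),
\end{equation}
is the reduction of the error on $[-nd,0]$ obtained by also observing $V$. The term $\Delta_n^+$ is the same quantity for the time-reversed process. In both cases $\Delta_n\ge0$.

\begin{lem}\label{lem:cut}
Suppose that $s_j^+(d)=s_j^-(d)=0$ for all $j\ge1$ and all $d>d_0$. Then $\Delta_n(d)\to0$ as $n\to\infty$ for every $d>d_0$.
\end{lem}

\begin{proof}
Apply \eqref{rate} to each interior point, counting from the nearer end. This gives $|\partial_j\Lambda(E_n(d))|\le c\,n^{1-2p}$ for $0<j<n$. Hence, locally uniformly on $(d_0,\infty)$,
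\[
\Lambda_n'(d)=\sum_{j=0}^nj\,\partial_j\Lambda(E_n(d))=n\,s_0^-(d)+O(n^{3-2p}).
\]
The leading terms cancel in $\Delta_n'$. Since $p>3/2$, we get $\Delta_n'\to0$ locally uniformly, and so
\[
\limsup_{n\to\infty}\Delta_n(d)\le\sup_n\Delta_n(d')\qquad\text{for all }d'>d>d_0.
\]

It remains to prove that $\sup_n\Delta_n(d)\to0$ as $d\to\infty$. Let $P,N,r$ refer to the design $\{-nd,\dots,0\}$, and put $B:=\mathsf E\,UV^*$. For large $d$ the operator norms of $P$, $\Sigma^{-1}$ and $N$ are bounded uniformly in $n$ and $d$. For $N$ this follows from its row sums, which are at most $\int\|R\|\cdot\sup_x\sum_k\|R(x-kd)\|$. With $\|\cdot\|_2$ the Frobenius norm,
\[
\|B\|_2^2\le\sum_{k\ge1}k\|R(kd)\|_2^2\le c\,d^{-2p}.
\]
Since $\cov(V\mid X(0))\le\cov V=\Sigma+B^*PB$, the quantity \eqref{cutent} is at most $\tr(\Sigma^{-1}B^*PB)\le c\,d^{-2p}$. In \eqref{cutF} we have $g(x)=\big(R(x-kd)\big)_{k=1}^n-r(x)^*PB$, whence
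\[
\Delta_n^-\le c\sum_{k\ge1}\int_{kd}^\infty\|R(t)\|_2^2\dd t+c\tr(B^*PNPB)\le c\,d^{1-2p}.
\]
The same bound holds for $\Delta_n^+$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:imspe} and \ref{thm:ent}}

\paragraph{Parts (a).}
Let $X$ be an OU process, and put $S(d):=\cov(X(d)\mid X(0))$. By the Markov property, the known-mean predictor between two neighbouring design points uses only these two observations. So $F$ and $Q$ are sums of one and the same function of each gap. Passing to innovations gives
\[
G=R(0)^{-1}+\sum_{i=1}^n(I-\e^{Ad_i})^*S(d_i)^{-1}(I-\e^{Ad_i}).
\]
Thus $F$ and $\imspe$ are symmetric in the gaps, and $\partial_j=\partial/\partial d_j-\partial/\partial d_{j+1}$ annihilates them at equal gaps. For $q=1$, integration gives
\[
F=R(0)\sum_{i=1}^n\big(d_i\coth(\lambda d_i)-1/\lambda\big),
\]
which is strictly convex.

Similarly, $\Phi=\log\det R(0)+\sum_i\psi(d_i)$ with $\psi:=\log\det S$. The concavity of $\psi$ is a general property of stationary Markov processes (cf.\ Cover and Thomas, 2006, Chapter 4). Indeed, take four points with gaps $u,v,u$. Submodularity of entropy gives
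\[
\Phi(t_0,t_1,t_3)+\Phi(t_0,t_2,t_3)\ge\Phi(t_0,t_1,t_2,t_3)+\Phi(t_0,t_3),
\]
that is, $2\psi(u+v)\ge\psi(v)+\psi(2u+v)$. The function $\psi$ is analytic and tends to $-\infty$ at $0$, so it is affine on no interval. It is therefore strictly concave, and Jensen's inequality applies.

\paragraph{Parts (b).}
By Lemma \ref{lem:defect} and the continuity of $s_j^\pm$, it suffices to show that the hypothesis of Lemma \ref{lem:cut} forces $X$ to be an OU process. So assume that $\Delta_n(d)\to0$ for all $d>d_0$. For $s,y\ge0$ put
\[
\rho(s,y):=\cov\big(X(s),X(-y)\mid X(0)\big)=R(s+y)-R(s)R(0)^{-1}R(y).
\]
We first prove that
\begin{equation}\label{markov}
\rho(jd,kd)=0\qquad\text{for all integers }j,k\ge1\text{ and all }d>d_0.
\end{equation}

For $\Lambda=\Phi$, the quantity \eqref{cutent} is a fixed multiple of the mutual information of $U$ and $V$ given $X(0)$. It is nondecreasing in $n$, so it vanishes for every $n$, and \eqref{markov} follows. For $\Lambda=F$ we need three steps.

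\medskip\noindent\emph{Step 1: screening.}
Fix $d>d_0$. Let $\mathcal H_d$, $\mathcal H_d^-$ and $\mathcal H_d^+$ be the closed spans of $X(kd)$ over $k\in\mathbb Z$, $k\le0$ and $k\ge0$. The integrand in \eqref{cutF} converges to the squared distance between the projections of $X(x)$ on $\mathcal H_d$ and on $\mathcal H_d^-$. By Fatou's lemma and mean square continuity, these projections coincide for all $x\le0$. Likewise, for $x\ge0$ the projection of $X(x)$ on $\mathcal H_d$ lies in $\mathcal H_d^+$. Let $\Pi$ be the projection on the closed span of $\{X(x):x\le0\}$. We obtain two facts.
\begin{itemize}
\item[(i)] For $kd\le x\le(k+1)d$, the projection of $X(x)$ on $\mathcal H_d$ lies in the span of $X(kd)$ and $X((k+1)d)$.
\item[(ii)] $\Pi X(d)\in\mathcal H_d^-$.
\end{itemize}
Fact (i) follows from stationarity and the uniqueness of expansions in a Riesz basis. Fact (ii) holds because $\mathcal H_d\ominus\mathcal H_d^-$ is orthogonal to every $X(x)$ with $x\le0$. Both facts also hold for the time-reversed process, for which $\rho(s,y)$ is replaced by $\rho(y,s)^*$.

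\medskip\noindent\emph{Step 2: the Markov property at long range.}
Fix $d>d_0$. Applying (ii) with spacing $kd$ gives unique expansions
\[
\Pi X(kd)=\sum_{j\ge0}\varphi_j^{(k)}X(-jd),\qquad \varphi^{(k)}_j=0\ \text{ unless $k$ divides $j$}.
\]
Project $X((k+1)d)$ first on the past of time $d$, and then on the past of time $0$. This yields
\begin{equation}\label{rec}
\varphi_j^{(k+1)}=\varphi_0^{(k)}\varphi_j^{(1)}+\varphi_{j+1}^{(k)}.
\end{equation}
Put $\varphi:=\varphi_0^{(1)}$. Taking $j=0$ shows that $\varphi_0^{(k)}=\varphi_0^{(2)}\varphi^{k-2}$ for $k\ge2$. For $j\ge1$ and $k\ge j+2$, the first and last terms in \eqref{rec} vanish, so
\[
\varphi_0^{(2)}\varphi^{k-2}\varphi_j^{(1)}=0.
\]
By the Cayley--Hamilton theorem, each power $\varphi^l$ with $l\ge q$ is a linear combination of arbitrarily high powers of $\varphi$. The last identity therefore holds for all $j\ge1$ and all $k\ge q+2$.

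For these $j$ and $k$, \eqref{rec} reads $\varphi_{j+1}^{(k)}=\varphi_j^{(k+1)}$. Iterating gives $\varphi_j^{(k)}=\varphi_1^{(k+j-1)}=0$. Hence $\Pi X(s)$ lies in the span of $X(0)$ whenever $s>(q+2)d_0$. Together with time reversal, this shows that $\rho(s,y)=0$ if $\max(s,y)>(q+2)d_0$.

\medskip\noindent\emph{Step 3: shortening the range.}
Let $s_*$ be the smallest nonnegative number such that $\rho(s,y)=0$ whenever $\max(s,y)\ge s_*$. It exists by Step 2 and continuity. Suppose that $s_*>d_0$, and take $d$ with $\max(d_0,s_*/2)<d<s_*$.

The vector $X(d)-R(d)R(0)^{-1}X(0)$ lies in $\mathcal H_d$, and its covariance with $X(-y)$ is $\rho(d,y)$. By (i), for $kd\le y\le(k+1)d$,
\begin{equation}\label{interp}
\rho(d,y)=\rho(d,kd)W_0^*+\rho(d,(k+1)d)W_1^*,
\end{equation}
where $W_0,W_1$ are the weights for predicting $X(-y)$ from $X(-kd)$ and $X(-(k+1)d)$. Taking $k=1$ and $y=s_*$ gives $\rho(d,d)W_0^*=0$. As $d\uparrow s_*$ we have $W_0\to I$, since $R$ is continuous and two-point covariance matrices are nonsingular. Hence $\rho(d,d)=0$ for all $d$ close enough to $s_*$.

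We also have $\rho(d,0)=0$, and $\rho(d,kd)=0$ for $k\ge2$. Now \eqref{interp} gives $\rho(d,\cdot)\equiv0$. Time reversal gives $\rho(\cdot,d)\equiv0$ for all $d$ close enough to $s_*$. This contradicts the minimality of $s_*$. Thus $s_*\le d_0$, which proves \eqref{markov}.

\medskip\noindent\emph{Conclusion for both criteria.}
Suppose that $d_0>0$. By continuity \eqref{markov} holds at $d_0$, so $R(kd_0)=\Gamma^kR(0)$ with $\Gamma:=R(d_0)R(0)^{-1}$. Since $\Gamma^k\to0$, summation gives
\[
a_{d_0}(\theta)=(I-\Gamma\e^{-i\theta})^{-1}\cov\big(X(d_0)\mid X(0)\big)(I-\Gamma^*\e^{i\theta})^{-1}.
\]
By (C) this is positive definite for all $\theta$. The same is then true of $a_d$ for all $d$ near $d_0$, contrary to the definition of $d_0$.

Therefore $d_0=0$. By \eqref{markov} and continuity, $\rho\equiv0$. This says that $R(t)R(0)^{-1}$, $t\ge0$, is a continuous matrix semigroup. It tends to zero, so \eqref{ou} holds. \qed

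\subsection{Proof of Corollary \ref{cor}}

All three criteria are real-analytic in the design. It suffices to check this for the integrals $N_{ik}$ and $\int r(x)\dd x$. Near a given design, cut out a small neighbourhood of fixed radius around each $t_l$, and substitute $x=t_l+y$ there. Each factor of the integrand is then either independent of $T$, or a value of $R$ at an argument bounded away from zero. The remaining integrals have analytic integrands and limits.

Fix a criterion. By parts (b) of the two theorems, for every large $n$ some interior partial derivative at $E_n(d)$ is an analytic function of $d\in(0,\infty)$ that is not identically zero. It has countably many zeros $d$. Let $\mathcal L$ consist of the corresponding lengths $nd$, over all large $n$ and the three criteria. \qed

\subsection{Proof of Theorem \ref{thm:mat}}

The frequency $\omega$ changes $C$ by a diagonal unitary similarity, so we take $\omega=0$ and $X$ real. Then $R$ is a convolution of one-sided exponential functions. Consequently $\det[R(x_i-y_k)]\ge0$ for all increasing sequences $(x_i)$ and $(y_k)$ (Karlin, 1968, Chapter 7).

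\paragraph{Part (a).}
We use a known inequality for a matrix whose minors are all nonnegative (Fallat et al., 2003; Skandera, 2004). If $\alpha,\beta$ are increasing index sequences of equal length, its principal minors satisfy
\begin{equation}\label{minor}
[\alpha]\,[\beta]\le[\alpha\wedge\beta]\,[\alpha\vee\beta],
\end{equation}
where minima and maxima are taken coordinatewise.

Here is a short proof. Matrices with all minors positive are dense among these matrices (Whitney, 1952), so assume positivity. The pairs of increasing row and column sequences of a given length form a distributive lattice. The logarithm of the minor is supermodular on this lattice if it is so on every unit square. For a square in two row indices, or in two column indices, this follows from the three-term Pl\"ucker relation. For one row index and one column index it follows from Sylvester's identity. Restricting to principal minors gives \eqref{minor}.

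Applied to the union of two designs, \eqref{minor} shows that $\partial_i\partial_j\Phi\ge0$ for $i\ne j$. By translation invariance, the Hessian of $\Phi$ has zero row sums. As for L-concave functions in general (Murota, 2003), it follows that
\[
\sum_{i,j}u_iu_j\,\partial_i\partial_j\Phi=-\sum_{i<j}(u_i-u_j)^2\,\partial_i\partial_j\Phi\le0.
\]
So $\Phi$ is concave in the gaps. It is also analytic on $(0,\infty)^n$. If it were affine on a segment, it would be affine along that line up to the boundary of the orthant, where it tends to $-\infty$. Hence it is strictly concave. A maximizer exists because $\det C$ is continuous on the closed simplex of gaps and vanishes on its boundary. Symmetry follows from uniqueness.

\paragraph{Part (b).}
The case $m=1$ is covered by Theorem \ref{thm:ent}(a), so let $m\ge2$. Then $X$ has $m-1$ mean square derivatives.

\medskip\noindent\emph{Monotonicity.}
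For $x\notin T$, let $v_T(x)$ be the variance of $X(x)$ given the observations on $T$, and let $\ell_j(x)$ be the weight of $X(t_j)$ in the predictor. Then
\begin{equation}\label{dv}
\partial_jv_T(x)=-2\ell_j(x)h_j(x),\qquad h_j(x):=\cov\big(X(x),X'(t_j)\mid X(T)\big).
\end{equation}
Put $z(x):=\prod_k(x-t_k)$. Both $\ell_j(x)$ and $\cov(X(x),X(y)\mid X(T))$ are ratios of minors. Sorting rows and columns shows that they have, weakly, the signs of $z(x)/((x-t_j)z'(t_j))$ and of $z(x)z(y)$. So $h_j(x)$ has the sign of $z(x)z'(t_j)$, and
\begin{equation}\label{away}
(t_j-x)\,\partial_jv_T(x)\ge0.
\end{equation}
In words, moving a design point away from $x$ cannot decrease the variance at $x$.

Let $\pi_i(T):=\partial\Phi/\partial d_i$. Adding a point $x$ outside the range of $T$ adds $\log v_T(x)$ to $\Phi$. By \eqref{away}, the derivative belonging to a given gap cannot decrease when such a point is added. It is nonnegative for two points, and hence always.

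\medskip\noindent\emph{Dilation.}
Let $0\in T$ and $Y:=(X'(0),\dots,X^{(m-1)}(0))$. Define
\[
\mathcal V(T):=\frac{\mathrm d}{\mathrm d\tau}\Phi(\tau T)\Big|_{\tau=1}=\sum_id_i\pi_i(T),\qquad
\delta(T):=\frac{\mathrm d}{\mathrm d\tau}\log\det\cov\big(Y\mid X(\tau T)\big)\Big|_{\tau=1}.
\]
The conditional covariance is nonsingular because $f>0$. We claim that
\begin{equation}\label{delta}
0\le\delta(T)\le(m-1)^2.
\end{equation}

For small $\eta>0$, the conditional covariance determinant of $X(\eta),\dots,X((m-1)\eta)$ given $X(\tau T)$ is a product of prediction variances. By \eqref{away} it is nondecreasing in $\tau$ near $1$. Passing to difference quotients at $0$ multiplies it by a factor independent of $\tau$. Letting $\eta\to0$ gives the lower bound.

For the upper bound, the process $\tau^{1/2-m}X(\tau t)$ has spectral density proportional to $\prod_k(\tau^2\lambda_k^2+\xi^2)^{-1}$, with a constant independent of $\tau$. This density decreases in $\tau$. Hence so does the covariance matrix of the derivatives of this process at $0$, given its values on $T$. Since $\sum_{k=1}^{m-1}(2m-1-2k)=(m-1)^2$, the determinant of that matrix is
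\[
\tau^{-(m-1)^2}\det\cov\big(Y\mid X(\tau T)\big).
\]
This proves \eqref{delta}.

Let $T_1\subset(-\infty,0]$ and $T_2\subset[0,\infty)$ both contain $0$. The past and future of $X$ are independent given $(X(0),Y)$ (Doob, 1944). Thus $\Psi(T):=\Phi(T)+\log\det\cov(Y\mid X(T))$ satisfies
\[
\Psi(T_1\cup T_2)=\Psi(T_1)+\Psi(T_2)-\Psi(\{0\}).
\]
Dilating, differentiating and using \eqref{delta}, we obtain
\begin{equation}\label{sub}
\mathcal V(T_1\cup T_2)\le\mathcal V(T_1)+\mathcal V(T_2)+2(m-1)^2.
\end{equation}

\medskip\noindent\emph{The bound.}
Write $d:=L/n$, $E_n:=E_n(d)$ and $\pi^*:=\max_i\pi_i(E_n)$. At least $(k-1)n$ gaps of $E_{kn}$ occupy the maximizing position in some translate of $E_n$ contained in $E_{kn}$. By monotonicity, their derivatives are at least $\pi^*$, and the others are nonnegative. Repeated use of \eqref{sub} and translation invariance gives
\[
(k-1)L\pi^*\le\mathcal V(E_{kn})\le k\mathcal V(E_n)+2(k-1)(m-1)^2.
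\]
Letting $k\to\infty$ yields $L\pi^*-\mathcal V(E_n)\le2(m-1)^2$. By concavity, every design $T$ on $[0,L]$ satisfies
\[
\Phi(T)-\Phi(E_n)\le\sum_i\pi_i(E_n)(d_i-d)\le L\pi^*-\mathcal V(E_n)\le2(m-1)^2.
\]

\paragraph{Part (c).}
By reflection, $\partial_1\Phi(E_2)=0$. Adding the further points one at a time and using \eqref{away}, we get for $n\ge3$
\[
\partial_1\Phi(E_n)\le\chi(3d),\qquad \chi(x):=\partial_1\log v_{E_2}(x).
\]
On $(2d,\infty)$ the function $\chi$ is nonpositive. It is also nondecreasing, since the mixed derivatives of $\Phi$ are nonnegative. If $\chi(3d)=0$, then $\chi$ vanishes on $[3d,\infty)$. By \eqref{dv} and analyticity, $\ell_1$ or $h_1$ then vanishes on $(2d,\infty)$.

Move the origin to the middle point. By symmetry, $\ell_1$ and $h_1$ are nonzero multiples of
\[
R(x)-a\big(R(x-d)+R(x+d)\big)\qquad\text{and}\qquad R'(x)+a'\big(R(x-d)-R(x+d)\big)
\]
for some constants $a,a'$. On $(0,\infty)$, the function $R$ is an exponential polynomial with minimal annihilating operator $\prod_k(\mathrm d/\mathrm dx+\lambda_k)$. So one of the functions
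\[
\lambda\mapsto1-2a\cosh\lambda d,\qquad \lambda\mapsto\lambda-2a'\sinh\lambda d
\]
would have $m\ge2$ positive zeros, counted with multiplicity. This is impossible, because $\cosh\lambda d$ and $(\sinh\lambda d)/\lambda$ have positive derivatives for $\lambda>0$.

Hence $\chi(3d)<0$, and $E_n$ is not critical for $n\ge3$. Since $f>0$, Poisson summation gives $d_0=0$. Finally $s_1^+(d)\le\chi(3d)<0$ for every $d>0$, and Lemma \ref{lem:defect} applies. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arat\'o, M., Kolmogorov, A. N. and Sinai, Ya. G. (1962) Evaluation of the parameters of a complex stationary Gauss--Markov process. \emph{Dokl. Akad. Nauk SSSR} 146, 747--750.

Baldi Antognini, A. and Zagoraiou, M. (2010) Exact optimal designs for computer experiments via Kriging metamodelling. \emph{J. Statist. Plann. Inference} 140, 2607--2617.

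Baran, S., Sikolya, K. and Stehl\'\i k, M. (2015) Optimal designs for the methane flux in troposphere. \emph{Chemometr. Intell. Lab. Syst.}; arXiv:1404.1839.

Bos, L. and Maier, U. (2002) On the asymptotics of Fekete-type points for univariate radial basis interpolation. \emph{J. Approx. Theory} 119, 252--270.

Braides, A. and Cicalese, M. (2007) Surface energies in nonconvex discrete systems. \emph{Math. Models Methods Appl. Sci.} 17, 985--1037.

Cover, T. M. and Thomas, J. A. (2006) \emph{Elements of Information Theory}, 2nd ed. Wiley.

Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2022) Optimal designs for some bivariate cokriging models. \emph{J. Statist. Plann. Inference}; arXiv:2004.13967.

Dette, H. and Solinus, R. (2026) Optimal sampling designs for spatio-temporal prediction. arXiv:2612.18430.

Doob, J. L. (1944) The elementary Gaussian processes. \emph{Ann. Math. Statist.} 15, 229--282.

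Fallat, S. M., Gekhtman, M. I. and Johnson, C. R. (2003) Multiplicative principal-minor inequalities for totally nonnegative matrices. \emph{Adv. Appl. Math.} 30, 442--470.

Fampa, M. and Lee, J. (2026) Faster dynamic programming for tridiagonal maximum-entropy sampling. arXiv:2610.08466.

Ibragimov, I. A. and Rozanov, Yu. A. (1978) \emph{Gaussian Random Processes}. Springer.

Jaffard, S. (1990) Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7, 461--476.

Karlin, S. (1968) \emph{Total Positivity}, Vol. I. Stanford University Press.

Karvonen, T., S\"arkk\"a, S. and Tanaka, K. (2021) Kernel-based interpolation at approximate Fekete points. \emph{Numer. Algorithms}; arXiv:1912.07316.

Murota, K. (2003) \emph{Discrete Convex Analysis}. SIAM.

Shewry, M. C. and Wynn, H. P. (1987) Maximum entropy sampling. \emph{J. Appl. Statist.} 14, 165--170.

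Sikolya, K. and Baran, S. (2018) On the optimal designs for the prediction of complex Ornstein--Uhlenbeck processes. arXiv:1808.03444.

Skandera, M. (2004) Inequalities in products of minors of totally nonnegative matrices. \emph{J. Algebraic Combin.} 20, 195--211.

Whitney, A. M. (1952) A reduction theorem for totally positive matrices. \emph{J. Analyse Math.} 2, 88--92.

\endgroup
\end{document}
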